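\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A Short Proof of the Todo--Okada--Yokoo Classification\\
for False-Name-Proof Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility is to be placed on a vertex of a finite graph. Either all agents want it close (single-peaked preferences) or all want it far away (single-dipped preferences), as measured by graph distance, and at least as many identities as vertices are available. Todo, Okada, and Yokoo asked when a deterministic, anonymous social choice function can be both false-name-proof and Pareto efficient. Their answer is that, for either kind of preference, this is possible on every tree and on exactly the cycles of length at most five, and that, for single-peaked preferences, the only hypergrids on which it is possible are the ladders. We give a short proof of the whole classification. Every existence claim follows from one criterion, and every impossibility claim from one triangle inequality. The proof covers all cycle lengths and all grid dimensions directly. It also replaces the original rule for single-dipped preferences on trees, which is not Pareto efficient.
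\end{abstract}

\section{INTRODUCTION}

When a vote is held among participants whose identities cannot be verified, a voter can misreport her preference and can also vote several times. A social choice function that rewards neither behavior is called \emph{false-name-proof}. Whether this is compatible with Pareto efficiency depends on the preferences that voters may have. In discrete facility location these preferences come from distances in a graph, so the question becomes one about graphs.

Todo, Okada, and Yokoo~\cite{TOY} gave the answers listed in Table~\ref{tbl:summary}. Their proof imports a reduction to functions that ignore duplicate ballots~\cite{OTY} and existence results for trees and ladders~\cite{NTY}. For long cycles it gives three separate arguments, written out for lengths six and seven. For hypergrids it analyzes the $2\times3$-grid, the $3\times3$-grid, and a hexagon in the cube, and then transfers impossibility to larger graphs. False-name-proofness of the rules for the five-cycle is asserted without verification.

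\begin{table}[ht]
\centering
\caption{Graphs that admit a false-name-proof and Pareto efficient social choice function, in the model of Section~\ref{sec:prel}. Theorem numbers refer to the present paper.}
\label{tbl:summary}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{r||l|l|l}
 & Tree & Cycle $C_k$ & Hypergrid\\ \hline\hline
Single-peaked & all (Thm.~\ref{thm:pt}) & iff $k\le5$ (Thms.~\ref{thm:ps}, \ref{thm:pl}) & iff ladder (Thms.~\ref{thm:ladder}, \ref{thm:grid})\\ \hline
Single-dipped & all (Thm.~\ref{thm:dt}) & iff $k\le5$ (Thms.~\ref{thm:ds}, \ref{thm:dl}) & not treated (open in~\cite{TOY})\\ \hline
\end{tabular}
\end{table}

In this paper we prove the entire classification, including the imported existence results. Three things make the proof simpler.
\begin{itemize}
\item One condition on a rule (Lemma~\ref{lem:block}) yields false-name-proofness and efficiency together. We never enumerate manipulations or compute Pareto sets.
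\item One calculation on half-circles (Lemma~\ref{lem:circle}) covers every cycle of length at least six, for both parities and both kinds of preference.
\item One pair of three-agent profiles rules out every hypergrid other than a ladder. The argument takes place in the given graph, so no transfer lemma is needed.
\end{itemize}
The reduction for duplicate ballots is not needed either. The only outside result we use is the four-point condition for distances in a tree. The proof also avoids two steps of~\cite{TOY} that fail as written (Examples~\ref{ex:cube} and~\ref{ex:star}); the classification itself is unaffected.

\section{RELATED WORKS}

Klaus~\cite{Klaus} studied target rules on trees, and Todo, Iwasaki, and Yokoo~\cite{TIY} characterized false-name-proof, efficient rules on continuous lines and trees. Nehama, Todo, and Yokoo~\cite{NTY,NTYj} constructed rules for single-peaked preferences on ZV-line graphs, a recursively defined class that includes trees and ladders. Their theorem covers more graphs, and coalitional manipulations as well. They also noted that their requirements cannot be met on cycles longer than five. Our rule for single-peaked preferences on trees is the target rule, and our ladder rule is an explicit variant of theirs. In both cases we contribute only the short verification.

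Bu~\cite{Bu} related false-name-proofness to population monotonicity, and Gordon~\cite{GordonSQ} showed how such solidarity conditions give rise to a status quo alternative. Lemma~\ref{lem:tri}(a) and our use of a status quo come from this line of work. Gordon~\cite{GordonC} also proved that efficiency and population monotonicity are incompatible on a circle, and characterized the solutions on small regular polygons as priority rules. The papers~\cite{GordonC,NTYj} concern single-peaked preferences; we rely on their abstracts and have not compared their proofs with ours.

Several ideas are taken from~\cite{TOY} itself: starting from the profile that occupies every vertex, playing two overlapping profiles against each other, deleting a corner of the grid, passing to antipodes on even cycles, and using an end of a longest path in a tree. Our grid configuration is a reduced form of the one used there for the $2\times3$-grid, and our five-cycle rules follow the priority order used there.

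\section{PRELIMINARIES}
\label{sec:prel}

Let $\Gamma=(V,E)$ be a finite connected graph with shortest-path distance $d$. The cycle $C_k$ has vertices $0,\dots,k-1$ in cyclic order. A \emph{hypergrid} is a Cartesian product of at least two paths, each with at least two vertices. We view it as the integer points of a box with the $\ell_1$ distance. A \emph{ladder} is a $2\times m$-grid.

Each agent has a \emph{type} $v\in V$, which determines her preference $\succsim_v$ over the alternatives $V$. In the \emph{single-peaked} model, $w\succsim_v z$ means $d(v,w)\le d(v,z)$. In the \emph{single-dipped} model it means $d(v,w)\ge d(v,z)$. Strict preference is written $\succ_v$.

Let $\mathcal N$ be the set of available identities. We assume throughout that $|\mathcal N|\ge|V|$, as is implicit in~\cite{TOY}; only the impossibility results use this. A \emph{profile} $\theta$ assigns types to a finite nonempty set $N\subseteq\mathcal N$, and $I(\theta)$ is the set of types that occur in it. A \emph{social choice function} $f$ maps each profile to a vertex. It is required to be anonymous, that is, invariant under permuting the reports, although our impossibility proofs do not use anonymity.

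\begin{definition}[False-Name-Proofness]
The function $f$ is \emph{false-name-proof} if $f(\theta)\succsim_{\theta_i}f(\theta')$ whenever $\theta'$ is obtained from $\theta$ by replacing the report of agent $i$ with any type and adding zero or more new identities with any types.
\end{definition}

\begin{definition}[Pareto Efficiency]
An alternative $z$ \emph{dominates} $w$ at $\theta$ if $z\succsim_v w$ for all $v\in I(\theta)$, strictly for at least one. The function $f$ is \emph{Pareto efficient} if $f(\theta)$ is never dominated at $\theta$.
\end{definition}

All our constructions have the following form. Each type $v$ \emph{accepts} a prescribed set $A(v)\subseteq V$ and \emph{rejects} the other alternatives. For each nonempty set $S$ of types we choose an alternative
\[
g(S)\in A(S):=\bigcap_{v\in S}A(v).
\]
Given $S$, an alternative $z$ is \emph{demanded} if $z\succ_v g(S)$ for some $v\in S$. A type $u\in S$ \emph{blocks} $z$ if $u$ rejects $z$ and $g(S)\succ_u z$.

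\begin{lemma}
\label{lem:block}
If, for every $S$, every demanded alternative is blocked, then $f(\theta):=g(I(\theta))$ is a false-name-proof and Pareto efficient social choice function.
\end{lemma}

\begin{proof}
Anonymity is clear. An alternative dominating $g(S)$ would be demanded and not blocked, so $f$ is efficient. Suppose that an agent of type $v$ strictly prefers $z$ to the outcome, and let $u$ block $z$. Since they disagree about $z$, we have $u\ne v$. Thus $u$ is still reported after any manipulation by this agent, and the outcome stays in $A(u)$, which excludes $z$.
\end{proof}

For the impossibility results, reserve one identity for each type. For a nonempty set $S$ of types, let $f(S)$ be the outcome when exactly the identities reserved for $S$ take part, each reporting its own type.

\begin{lemma}
\label{lem:tri}
Let $f$ be false-name-proof.
\begin{enumerate}
\item[(a)] If $v\in S\subseteq T$, then $f(S)\succsim_v f(T)$.
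\item[(b)] Suppose that types and alternatives are points of a metric space, and that every type ranks the alternatives by closeness. If $u,v\in S\cap T$, then
\[
d(u,f(S))+d(v,f(T))\ge d(u,v).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The agent of type $v$ can add the identities reserved for $T\setminus S$.

(b) Put $z=f(\{u,v\})$. By (a), $d(u,f(S))+d(v,f(T))\ge d(u,z)+d(v,z)\ge d(u,v)$.
\end{proof}

\section{SINGLE-PEAKED PREFERENCES}

We begin with trees, where Lemma~\ref{lem:block} applies most directly.

\begin{thm}
\label{thm:pt}
Under single-peaked preferences, every tree admits a false-name-proof and Pareto efficient social choice function.
\end{thm}

\begin{proof}
Fix a root. Let each vertex accept itself and its ancestors, and let $g(S)$ be the lowest common ancestor of $S$. If $v\in S$ is closer to $z$ than to $g(S)$, then $v$ and $z$ lie in the subtree of one child of $g(S)$. Some $u\in S$ lies outside this subtree. It rejects $z$, and its path to $z$ contains $g(S)$, so it blocks $z$. Lemma~\ref{lem:block} applies.
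\end{proof}

\subsection{Single-Peaked Preferences on Cycles}

\begin{thm}
\label{thm:ps}
Under single-peaked preferences, $C_3$, $C_4$, and $C_5$ admit false-name-proof and Pareto efficient social choice functions.
\end{thm}

\begin{proof}
We use Lemma~\ref{lem:block}. On $C_3$, take $A(v)=\{0,\dots,v\}$ and $g(S)=\min S$. A demanded vertex is another member of $S$, and the type $\min S$ blocks it. The cycle $C_4$ is a ladder and is covered by Theorem~\ref{thm:ladder} below.

On $C_5$, take the following sets, each listed in order of nondecreasing distance from its type:
\[
A(0)=\{0\},\quad A(1)=\{1,0\},\quad A(4)=\{4,0\},\quad A(2)=\{2,1,4,0\},\quad A(3)=\{3,2,4,1,0\}.
\]
Any two are nested except $A(1)$ and $A(4)$, which intersect in $A(0)$. Hence $A(S)=A(w)$, where either $w\in S$, or $w=0$ and $1,4\in S$. Put $g(S)=w$.

In every list containing $w$, the rest of $A(w)$ comes after $w$, so nothing in $A(w)$ is demanded. If $w\in S$, then $w$ blocks everything outside $A(w)$. Otherwise type $1$ blocks $3$ and $4$, and type $4$ blocks $1$ and $2$.
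\end{proof}

For longer cycles, the idea is to rotate a half-circle of agents. Each unit of rotation moves the outcome by about two units, which is more than Lemma~\ref{lem:tri}(b) allows.

Regard the vertices of $C_k$ as the integer points of the circle $\mathbb R/k\mathbb Z$, with arc distance $d$. With Section~\ref{sec:dc} in mind, we let the set $P$ of types be either the $k$ vertices or the $k$ midpoints of edges. In both cases the alternatives are the vertices, and every type ranks them by closeness. Given $f$, we rotate the labels by an integer so that $f(P)=0$. For $x\in P$ with $1\le x\le3$, put
\[
S_x=\{x,x+1,\dots,x+\lfloor k/2\rfloor\},\qquad z_x=f(S_x).
\]

\begin{lemma}
\label{lem:circle}
Let $k\ge6$ and let $f$ be false-name-proof and Pareto efficient. Then, for $x\in P$,
\begin{align}
&z_x\in\{2x-1,\,2x\} &&(1\le x\le3),\label{eq:pos}\\
&d(x+1,z_x)+d(x+3,z_{x+1})\ge2 &&(1\le x\le2).\label{eq:gap}
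\end{align}
\end{lemma}

\begin{proof}
Let $y=x+\lfloor k/2\rfloor\le k$. By Lemma~\ref{lem:tri}(a), both $x$ and $y$ are at least as close to $z_x$ as to $0$. So $z_x$ lies on the arc $[0,2x]$ and on the arc $[2y-k,k]$. Since $2x$ is an integer, $2x\le k$, and $2y-k\ge2x-1$, this leaves only $0$, $2x-1$, and $2x$.

If $2x=k$, then $0$ and $2x$ are the same vertex. Otherwise they are mirror images in the diameter through $x$. The set $S_x$ lies in the half-circle $[x,x+k/2]$, which is the side of $2x$, and $x+1$ is in its interior. Thus $2x$ dominates $0$. This proves~\eqref{eq:pos}.

Since $\lfloor k/2\rfloor\ge3$, the types $x+1$ and $x+3$ belong to both $S_x$ and $S_{x+1}$. Lemma~\ref{lem:tri}(b) gives~\eqref{eq:gap}.
\end{proof}

\begin{thm}
\label{thm:pl}
Let $k\ge6$ and $|\mathcal N|\ge k$. Under single-peaked preferences, $C_k$ admits no false-name-proof and Pareto efficient social choice function.
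\end{thm}

\begin{proof}
Otherwise, \eqref{eq:pos} gives $z_1\in\{1,2\}$, $z_2\in\{3,4\}$, and $z_3\in\{5,6\}$. If $z_2=4$, then \eqref{eq:gap} fails at $x=1$. If $z_2=3$, it fails at $x=2$.
\end{proof}

\subsection{Single-Peaked Preferences on Hypergrids}

\begin{thm}
\label{thm:ladder}
Under single-peaked preferences, every ladder admits a false-name-proof and Pareto efficient social choice function.
\end{thm}

\begin{proof}
Color the ladder like a chessboard, with black vertex $b_i$ and white vertex $w_i$ in column $i$. Take
\[
A(b_i)=\{b_r:r\le i\},\qquad A(w_i)=\{w_i\}\cup\{b_r:r\le i+1\}.
\]
For a singleton put $g(\{v\})=v$; then nothing is demanded. For $|S|\ge2$, let $i$ be the first column meeting $S$, and put $g(S)=b_j$, where $j=i$ if $b_i\in S$ and $j=i+1$ otherwise. Every member of $S$ either is $w_{j-1}$ or lies in a column numbered at least $j$. Hence $b_j$ exists and belongs to $A(S)$.

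For $2\le r\le j$, moving the facility from $b_r$ to $b_{r-1}$ brings it closer to no member of $S$. Indeed, for a member in column $r$ or later, the horizontal distance grows by one and the vertical distance changes by one. The only other case is $r=j$ and the member $w_{j-1}$, which is adjacent to both. So none of $b_1,\dots,b_j$ is demanded.

If $b_j\in S$, it blocks all the remaining vertices. Otherwise $w_{j-1}\in S$. Its neighbors are among $b_1,\dots,b_j$, so it blocks all the remaining vertices except itself. Finally, $w_{j-1}$ is blocked by any other member of $S$, since $b_j$ is in the same row and one column nearer to that member. Lemma~\ref{lem:block} applies.
\end{proof}

\begin{thm}
\label{thm:grid}
Let $\Gamma$ be a hypergrid other than a ladder, and let $|\mathcal N|\ge|V|$. Under single-peaked preferences, $\Gamma$ admits no false-name-proof and Pareto efficient social choice function.
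\end{thm}

\begin{proof}
Suppose that $f$ is such a function. We first find a set $T\subseteq V$ and signed coordinate vectors $e\ne e'$ and $h\perp e,e'$ such that, with $t=f(T)$, the four points
\[
p=t+e,\qquad p'=t+e',\qquad u=p+h,\qquad u'=p'+h
\]
belong to $T$.

If $f(V)$ has at least three neighbors, take $T=V$. Among three edge directions at $f(V)$, one is orthogonal to the other two, and it serves as $h$. Otherwise $\Gamma$ is two-dimensional, both its sides have at least three vertices, and $f(V)$ is a corner, say $(0,0)$. Take $T=V\setminus\{(0,0)\}$. By Lemma~\ref{lem:tri}(a), $f(T)$ is within distance one of both $(1,0)$ and $(0,1)$, so it is $(0,0)$ or $(1,1)$. The latter dominates the former at $T$. Hence $t=(1,1)$, and we take $e=(1,0)$, $e'=(-1,0)$, and $h=(0,1)$.

Now let $z=f(\{p,u,u'\})$. By Lemma~\ref{lem:tri}(a),
\[
d(p,z)\le d(p,t)=1,\qquad d(u',z)\le d(u',t)=2.
\]
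Both are equalities, since $d(p,u')=3$. We also have $d(p,u)=1$ and $d(u',u)=2$. Thus $p$ and $u'$ are indifferent between $z$ and $u$, and efficiency forces $z=u$. By the same argument $f(\{p',u,u'\})=u'$. Lemma~\ref{lem:tri}(b) now gives $0\ge d(u,u')=2$, a contradiction.
\end{proof}

The next example explains why we argued in $\Gamma$ itself.

\begin{example}
\label{ex:cube}
The proof of \cite[Lemma~1]{TOY} asserts that a profile on a distance-preserving subgraph has the same efficient alternatives in the subgraph as in the whole graph. Consider the hexagon $\{0,1\}^3\setminus\{000,111\}$, to which that lemma is applied, with agents at $100$, $010$, and $001$. The vertex $000$ is efficient in the cube but is not on the hexagon.
\end{example}

\section{SINGLE-DIPPED PREFERENCES}

\subsection{Single-Dipped Preferences on Trees}

The rule in \cite[Theorem~7]{TOY} always returns one of the two ends of a fixed longest path. Two outcomes are not enough in general.

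\begin{example}
\label{ex:star}
In the star with leaves $a,b,c$, fix the longest path from $a$ to $b$ and place agents at $a$ and $b$. Then $c$ dominates both $a$ and $b$.
\end{example}

Instead, we use one end as a status quo and move as far from it as the agents unanimously allow. We need the \emph{four-point condition}~\cite{Buneman}: any vertices $p,q,r,s$ of a tree, not necessarily distinct, satisfy
\begin{equation}
\label{eq:four}
d(p,q)+d(r,s)\le\max\{d(p,r)+d(q,s),\ d(p,s)+d(q,r)\}.
\end{equation}

\begin{thm}
\label{thm:dt}
Under single-dipped preferences, every tree admits a false-name-proof and Pareto efficient social choice function. So does every graph whose distance satisfies~\eqref{eq:four}.
\end{thm}

\begin{proof}
Fix vertices $t,b$ at maximum distance, and take $A(v)=\{z:d(v,z)\ge d(v,t)\}$. Then $t\in A(S)$. Let $w=g(S)$ be a vertex of $A(S)$ farthest from $t$, with ties broken in a fixed order. A member $u$ of $S$ that rejects $z$ also blocks it, because $d(u,z)<d(u,t)\le d(u,w)$. By Lemma~\ref{lem:block}, it remains to show that no $z\in A(S)$ is demanded.

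For such $z$ we have $d(t,z)\le d(t,w)$. By~\eqref{eq:four} and the maximality of $d(t,b)$,
\[
d(w,z)+d(t,b)\le\max\{d(t,w)+d(b,z),\ d(t,z)+d(b,w)\}\le d(t,w)+d(t,b),
\]
so $d(w,z)\le d(t,w)$ as well. For $v\in S$, a second use of~\eqref{eq:four}, together with $d(v,t)\le d(v,w)$, gives
\[
d(v,z)+d(t,w)\le\max\{d(v,w)+d(t,z),\ d(v,t)+d(w,z)\}\le d(v,w)+d(t,w).
\]
Thus $d(v,z)\le d(v,w)$, as required.
\end{proof}

\subsection{Single-Dipped Preferences on Cycles}
\label{sec:dc}

On the circle $\mathbb R/k\mathbb Z$ we have $d(v,z)+d(v+k/2,z)=k/2$. A dip at $v$ is therefore the same preference as a peak at the antipode $v+k/2$. The antipodes are the vertices if $k$ is even, and the midpoints of edges if $k$ is odd.

\begin{thm}
\label{thm:ds}
Under single-dipped preferences, $C_3$, $C_4$, and $C_5$ admit false-name-proof and Pareto efficient social choice functions.
\end{thm}

\begin{proof}
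The distances in $C_3$ are half of those between three leaves of a star, so they satisfy~\eqref{eq:four} and Theorem~\ref{thm:dt} applies. On $C_4$, pass to antipodes and use Theorem~\ref{thm:ps}.

For $C_5$, the table shows $d(v,z)$. We let $v$ reject $z$ exactly when the entry is in parentheses.
\[
\begin{array}{c|ccccc}
v\backslash z&3&2&4&1&0\\ \hline
0&2&2&1&1&0\\
1&2&1&2&(0)&1\\
2&(1)&(0)&2&(1)&2\\
3&(0)&(1)&(1)&2&2\\
4&(1)&2&(0)&2&1
\end{array}
\]
Let $g(S)$ be the first of $3,2,4,1,0$ that lies in $A(S)$. Accepted entries never increase along a row, except from $z=2$ to $z=4$ in row $1$. But if $2,4\in A(S)$, then $S\subseteq\{0,1\}$ and $g(S)=3$. So no member of $A(S)$ is demanded, and any demanded $z$ is rejected by some $u\in S$.

In each row, every rejected entry is smaller than every accepted one, except for the tie between $z=3$ and $z=0$ in row $4$. Hence $u$ blocks $z$, unless perhaps $z=3$ and $g(S)=0$. In that case $2\notin A(S)$, so $S$ contains type $2$ or type $3$, and either one blocks $3$. Lemma~\ref{lem:block} applies.
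\end{proof}

\begin{thm}
\label{thm:dl}
Let $k\ge6$ and $|\mathcal N|\ge k$. Under single-dipped preferences, $C_k$ admits no false-name-proof and Pareto efficient social choice function.
\end{thm}

\begin{proof}
Suppose that one exists, and name each type by its antipode. For even $k$ this contradicts Theorem~\ref{thm:pl}. For odd $k$, apply Lemma~\ref{lem:circle} with $P$ the set of midpoints. By~\eqref{eq:pos}, $z_{3/2}\in\{2,3\}$ and $z_{5/2}\in\{4,5\}$. Then~\eqref{eq:gap} at $x=3/2$ reads $\frac12+\frac12\ge2$, which is false.
\end{proof}

\section{CONCLUSIONS}

Theorems~\ref{thm:pt}--\ref{thm:dl} establish the classification of~\cite{TOY} in full. In each positive case, whatever one agent would like to obtain is blocked by another. In each negative case, two agents can use fake identities to secure distances whose sum is less than the distance between their peaks. We have not addressed single-dipped preferences on general hypergrids, which~\cite{TOY} left open. It would also be interesting to know whether every graph that admits a false-name-proof and Pareto efficient function admits one of the form in Lemma~\ref{lem:block}.

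\end{document}
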